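# Worst-Case RMSE of Certified Linear Interconnected Systems: A Sharp Computability Threshold at √2

Claude

*Autonomous unpublished manuscript*

## Abstract

A vector Lyapunov–Razumikhin certificate for a small delayed network can be reused on larger networks with the same local structure. We ask how accurately the root-mean-square error (RMSE) can be certified over the same family. We consider identical linear agents with rational coefficients, independent white disturbances and a fixed number of distinct neighbors, and we assume scalable input-to-state stability. We obtain three results. First, the worst RMSE over all finite networks can be computed within every factor larger than √2, and to arbitrary accuracy if each agent has one neighbor. Second, with two or more neighbors, no algorithm achieves any factor smaller than √2, whatever its running time. This holds even for positive deadbeat agents with unit delays and an explicit certificate, when the state dimension is part of the input. Third, with two or more neighbors and each input port wired by a permutation of the agents, no constant factor is achievable for general linear agents. The lower bounds combine the undecidability of tailored games with a long-code test that remains sound on arbitrary directed wirings.

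## 1. Introduction

Controllers for platoons, formations and power networks are often designed before the final network is known. A useful guarantee should therefore hold for every network that can be assembled from the given agents.

Zhou, Wang and Yang (2026) formalize this idea through *substructure isomorphism*. If each agent of a large network has the same dynamics, neighborhood and delays as an agent of a small reference network, then consistent vector Lyapunov–Razumikhin certificates transfer from the small network to the large one. These certificates address scalable input-to-state stability (sISS). Control performance is assessed separately, by simulating the RMSE on particular networks.

It is natural to ask whether the RMSE can also be certified once for the whole family. For linear agents this looks easy. On each network the RMSE under white noise is obtained from a Lyapunov equation, and sISS makes the influence of distant agents uniformly small. The only remaining difficulty is that a disturbance can travel around a cycle and reinforce itself at the agent where it started. We show that this effect changes the worst RMSE by a factor of at most √2, and that no algorithm can narrow this factor for all agents.

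*Statement of Contribution.* We work with identical rational linear agents that satisfy sISS, have $q$ distinct neighbors and are driven by independent white disturbances. First, we compute a bound on the worst RMSE that is tight within any prescribed factor $c>\sqrt2$, or $c>1$ when $q=1$ (Theorem 4.1). Second, for each fixed $q\ge2$ and unrestricted state dimension, we prove that no factor $c<\sqrt2$ is achievable (Theorem 5.2). It follows that neither richer certificates nor tests on networks of computable size can achieve such a factor (Corollary 5.6). Third, for $q\ge2$ we show that restricting the family to permutation wirings makes every constant factor unachievable (Theorem 5.7).

## 2. Related Work

Our results connect the performance analysis of large networks with undecidability and hardness of approximation.

### 2.1 Scalable Stability and Performance

Besselink and Knorn (2018) introduced sISS, and Zhou et al. (2026) study reusable neural certificates for it under delays. The steady-state variance per agent is the standard measure of network coherence. It has been analyzed on tori (Bamieh et al., 2012) and expressed through the Laplacian spectrum for identical agents on a given undirected graph (Mousavi and Motee, 2019). These works fix the graph or a sequence of graphs, whereas we take the supremum over all wirings. Blondel and Tsitsiklis (2000) proved that boundedness is undecidable for switched linear systems, but the growth rate in that problem can still be approximated to any accuracy. To the best of our knowledge, no sharp computability threshold was known for the performance of time-invariant linear networks.

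### 2.2 Undecidability and Hardness of Approximation

Our starting point is the theorem of Bowen, Chapman and Vidick (2025) on tailored games, which strengthens MIP\* = RE (Ji et al., 2020). Together with Bowen, Chapman, Lubotzky and Vidick (2024), it shows that optimal local statistics of finite permutation actions are uncomputable. Recent preprints obtain fixed gaps for a permutation test (arXiv:2612.19998) and for group presentations (arXiv:2612.47621). Those gaps concern permutations or unitaries. We need an optimal constant, and our wirings are arbitrary maps, since one agent may be heard by many others.

The closest technique is that of Taller and Vidick (2025), who analyze the long-code test of Håstad (2001) against entangled provers. We follow their matrix Fourier analysis. We restrict the code to piecewise affine functions so that honest strategies remain signed permutations, and we decode it using the smoothness device of Khot (2002). Our rounding step follows Vidick (2022), and our encoding into two ports is in the spirit of Neumann and Neumann (1959). The step that produces the sharp constant on arbitrary wirings is Theorem 5.5.

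## 3. Problem Statement

An *agent* $\mathcal A$ with $q\ge1$ ports consists of rational square matrices $A_0,\dots,A_q$, a rational input matrix $B$, and integer delays $s_1,\dots,s_q\ge1$. Put $s_0=0$ and $\tau_{\max}=\max_j s_j$.

**Definition 3.1 (Network).** A network $G$ is a finite nonempty set $\mathcal N$ of $N$ agents, with a neighbor $i\cdot j\in\mathcal N$ for each agent $i$ and port $j\in\{1,\dots,q\}$. Writing $i\cdot0=i$, we require $i\cdot0,i\cdot1,\dots,i\cdot q$ to be distinct. The closed-loop error dynamics are

$$
x_{i,k+1}=\sum_{j=0}^{q}A_j\,x_{i\cdot j,\,k-s_j}+B\,d_{i,k}. \tag{1}
$$

We call $G$ a *permutation network* if each map $i\mapsto i\cdot j$ is a bijection.

The *reference network* is $\mathbb Z_{q+1}$ with $i\cdot j=i+j$. Definition 3.1 describes exactly the systems that are substructure-isomorphic to it (Zhou et al., 2026, Section 5.3), where the local maps are injective and respect the ports. As in that definition, an agent may have any number of listeners.

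**Assumption 3.2 (sISS).** There are $\beta\in\mathcal{KL}$ and $\mu\in\mathcal K$ such that, in every network and for all initial histories and bounded disturbances,

$$
\max_i|x_{i,k}|_2\le\beta\Big(\max_{i,\;0\le s\le\tau_{\max}}|x_{i,-s}|_2,\;k\Big)+\mu\Big(\sup_{i,t}|d_{i,t}|_2\Big).
$$

To measure performance, start from the zero history. Let the vectors $d_{i,k}$ be independent, with mean zero and identity covariance. Independent random signs are a bounded example. Set $\sigma_i^2=\lim_k\mathbb E|x_{i,k}|_2^2$, and define

$$
\mathrm{RMSE}(G)^2=\lim_{T\to\infty}\frac1{NT}\sum_{k=1}^T\sum_{i}\mathbb E|x_{i,k}|_2^2=\frac1N\sum_i\sigma_i^2,
\qquad R(\mathcal A)=\sup_G\mathrm{RMSE}(G).
$$

This is the steady-state, white-noise version of the metric of Zhou et al., whose experiments use sinusoidal and initial disturbances.

**Definition 3.3 (Approximation).** Fix $q$. A *$c$-approximation* is an algorithm that, given any agent satisfying Assumption 3.2, halts and returns a rational $\hat R$ with $R(\mathcal A)\le\hat R\le cR(\mathcal A)$. Its running time is unrestricted.

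**Notation.** Words in the ports act on agents from left to right. For a word $w$, row $i$ of the matrix $P_w$ has a one in column $i\cdot w$ and zeros elsewhere, so $P_{ww'}=P_wP_{w'}$. We write $\operatorname{Tr}$ for the trace and $\operatorname{tr}$ for the trace divided by the dimension. The norms $\|X\|_2=(\operatorname{tr}X^*X)^{1/2}$ and $\|X\|_1=\operatorname{tr}|X|$ are normalized. The Frobenius norm is $\|X\|_F$, the Euclidean operator norm is $\|X\|_{\rm op}$, and the largest absolute row sum is $\|X\|_\infty$.

## 4. Computable Performance Bounds

Call an agent *terminal* if it is nobody's neighbor. Its own disturbance cannot return to it through the network. Let $F(\mathcal A)$ be the supremum of $\sigma_i$ over all terminal agents of all networks. The following theorem shows that this local quantity controls the worst RMSE (see Appendix A.1 for the proof).

**Theorem 4.1 (Local Bound).** Under Assumption 3.2, $F(\mathcal A)$ can be computed from $\mathcal A$ to any accuracy, and

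$$
F(\mathcal A)\le R(\mathcal A)\le\sqrt2\,F(\mathcal A). \tag{2}
$$

Hence a $c$-approximation exists for every $c>\sqrt2$. If $q=1$, one exists for every $c>1$.

**Remark 4.2.** The algorithm does not need $\beta$, $\mu$ or a certificate as input. The factor $\sqrt2$ comes from the elementary inequality $|u+z|^2\le2|u|^2+2|z|^2$, so one might expect that examining larger neighborhoods would improve it. The next section shows that this is impossible.

## 5. Limits of Performance Certification

Section 5.1 states the matching lower bound, Section 5.2 describes the construction, and Section 5.3 gives consequences for verification.

### 5.1 Sharp Threshold

Call an agent *triangular* if its disturbance is scalar, $s_1=\dots=s_q=1$, and $A_0,\dots,A_q$ are strictly lower triangular. Such agents are deadbeat. Call an agent *positive* if all its matrices are entrywise nonnegative. Stability of triangular agents is easy to certify (Appendix A.2).

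**Lemma 5.1 (Explicit Certificate).** Every triangular agent has an explicit weighted maximum norm $V$ such that, in every network,

$$
V(x_{i,k+1})\le\tfrac14\max_{0\le j\le q}V(x_{i\cdot j,\,k-s_j})+V(B)\,|d_{i,k}|. \tag{3}
$$

Assumption 3.2 holds. Moreover, $V_i=V$ meets the conditions of Zhou et al. (2026, Theorem 4.1) with $p=2$, $\gamma_{i,i}=1/2$ and neighbor gains $1/(4q)$.

Our main result is that performance remains hard to certify for these agents.

**Theorem 5.2 (Sharp Threshold).** Fix $q\ge2$. From a Turing machine $\mathcal M$ and a rational $\varepsilon\in(0,1)$, one can compute a positive triangular agent $\mathcal A$ with $q$ ports such that:

1. if $\mathcal M$ halts, then $R(\mathcal A)\ge2-\varepsilon$;
2. if $\mathcal M$ does not halt, then $R(\mathcal A)\le\sqrt2+\varepsilon$.

Consequently, there is no $c$-approximation for any $c<\sqrt2$, even on positive triangular agents.

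The proof is in Appendix A.6. The state dimension of $\mathcal A$ depends on $\mathcal M$ and $\varepsilon$.

### 5.2 Construction of the Agents

The construction has three components. The first implements any linear combination of words as an agent (Appendix A.2).

**Lemma 5.3 (Realization).** Given finitely many words $w$, rational coefficients $c_w$ and a rational $\zeta_0>0$, one can compute a triangular agent and $\zeta\in(0,\zeta_0]$ such that, in every network, $\sigma_i^2-\zeta$ is the squared Euclidean norm of row $i$ of $\sum_wc_wP_w$. In particular,

$$
\mathrm{RMSE}(G)^2=\Big\|\sum_wc_wP_w\Big\|_2^2+\zeta .
$$

The agent is positive if all $c_w\ge0$.

The second component gives two random products that can have opposite signs only if $\mathcal M$ halts (Appendices A.3 and A.4).

**Theorem 5.4 (Sign Test).** From $\mathcal M$ and rationals $\eta,\delta\in(0,1)$, one can compute a finite alphabet $\Sigma$ and rational distributions $\nu_0,\nu_1$ on $\Sigma^3$ with the following properties. For square matrices $T=(T_a)_{a\in\Sigma}$ of a common size, write

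$$
U_b(T)=\mathbb E_{(a,a',a'')\sim\nu_b}\,T_aT_{a'}T_{a''},\qquad b\in\{0,1\}.
$$

1. If $\mathcal M$ halts, there are signed permutation matrices $O_a$ with $O_a^2=I$ and $(-1)^b\operatorname{tr}U_b(O)=1-\eta$ for both $b$.
2. Otherwise, $\|U_0(T)-U_1(T)\|_2\le\delta$ for all real matrices $T_a$, of any size, with $\|T_a\|_{\rm op}\le1$.

The third component turns this test into a random walk on the network (Appendix A.5).

**Theorem 5.5 (Return Test).** Fix $q\ge2$. From $\mathcal M$ and a rational $\eta\in(0,1)$, one can compute a finitely supported rational distribution on words in ports 1 and 2 such that $\Pi=\mathbb E P_w$ satisfies:

1. if $\mathcal M$ halts, some permutation network has $\operatorname{tr}\Pi\ge1-4\eta$;
2. otherwise, every network has $\|I+\Pi\|_2^2\le2+4\eta$.

The walk ends with one of three moves: stay, use port 1, or use port 2. If $\mathcal M$ halts, the earlier part of the walk can undo this move in advance, so the walk almost always returns. Otherwise the probability mass essentially splits into two parts. One part cannot anticipate the last move and is spread over three distinct agents. The other part rarely returns. The variance gained when the first part returns is offset exactly by the variance lost through spreading, which is why two ports suffice.

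### 5.3 Verification and Scalability Analysis

A certificate class with an algorithmic verifier, such as neural certificates checked in a counterexample-guided loop, produces a recursively enumerable list of proved bounds. Theorem 5.2 limits every such method.

**Corollary 5.6.** Fix $q\ge2$.

1. Let $\mathcal C$ be a recursively enumerable set of pairs $(\mathcal A,\hat R)$, each with $\hat R$ rational and $R(\mathcal A)\le\hat R$. For every rational $\varepsilon\in(0,1)$, there is a positive triangular agent with $R(\mathcal A)\le\sqrt2+\varepsilon$ for which $\mathcal C$ contains no bound below $2-\varepsilon$.
2. Let $1\le c<\sqrt2$. There is no computable function $N(\mathcal A)$ such that every positive triangular agent has a network of size at most $N(\mathcal A)$ with $\mathrm{RMSE}(G)\ge R(\mathcal A)/c$.

The lower bound in (2) uses agents with many listeners. Without them, approximation can fail completely. Let $R_{\rm perm}(\mathcal A)$ be the supremum of the RMSE over permutation networks.

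**Theorem 5.7 (Permutation Networks).** Fix $q\ge2$. From $\mathcal M$ and a rational $\varepsilon\in(0,1)$, one can compute a triangular agent, not necessarily positive, with $R_{\rm perm}\ge1$ if $\mathcal M$ halts and $R_{\rm perm}\le\varepsilon$ otherwise. Hence no algorithm approximates $R_{\rm perm}$ within any constant factor.

Both statements are proved in Appendix A.6.

## 6. Illustrative Example

Take $q=2$ and realize $I+P_{11}$ by Lemma 5.3. Each agent adds its own disturbance to the one that reaches it by two hops along port 1.

On the reference network $\mathbb Z_3$ these two disturbances are independent, so $\mathrm{RMSE}^2=2+\zeta$. Every terminal agent also has variance $2+\zeta$. Now consider the network $\mathbb F_2^2$ whose ports add $(1,0)$ and $(0,1)$. Here the two disturbances coincide, so $\mathrm{RMSE}^2=4+\zeta$.

Both networks have the same certificate, and letting $\zeta\to0$ shows that the constant in (2) is optimal. Theorem 5.2 replaces the word $11$ by a random word for which the existence of such a reinforcing network is undecidable.

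## 7. Conclusion

For identical rational linear agents satisfying sISS, with at least two distinct neighbors and independent white disturbances, the infimum of the achievable approximation factors for the worst RMSE is exactly $\sqrt2$. With one neighbor it is $1$. A local bound approaches the optimal factor, and the obstruction already occurs for agents whose stability has an explicit certificate.

## Impact Statement

This work is theoretical. It limits guarantees that must cover all agents and all wirings. It does not prevent accurate analysis of a given network or of a special class of agents.

## A. Theoretical Results

### A.1 Proof of Theorem 4.1

**Step 1: Locality.** Fix an agent $i$ and $K\ge1$, and measure distance from $i$ by following ports. Keep the agents at distance at most $K$. Redirect the ports of those at distance exactly $K$ to $q$ distinct agents of a new copy of the reference network. The resulting network has at most $(q+1)^K+q+1$ agents.

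By induction on time, a retained agent at distance $r$ has the same trajectory as before up to time $K-r$, given the same histories and disturbances on the retained agents. If $i$ was terminal, it remains terminal. Thus a supremum over networks of a quantity determined by the first $K$ steps of one agent is a maximum over an explicit finite list.

**Step 2: Computability.** Let $\Gamma(k)$ be the supremum over networks of the norm of the unforced $k$-step map on histories, where histories carry the maximum-entry norm. By Step 1, $\Gamma(k)$ is a computable rational. It is submultiplicative, and it tends to zero by Assumption 3.2. Search for $K\ge1$ with $\Gamma(K)\le1/2$. Then

$$
\Gamma(k)\le2^{-\lfloor k/K\rfloor}\max_{t<K}\Gamma(t).
$$

Write $x_{i,k}=\sum_{t<k}\sum_lH_t(i,l)\,d_{l,k-1-t}$. Independence gives $\mathbb E|x_{i,k}|_2^2=\sum_{t<k}\sum_l\|H_t(i,l)\|_F^2$. Each scalar row of $H_t$ has absolute sum at most $\Gamma(t)\|B\|_\infty$. If $n_x$ is the state dimension, it follows that

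$$
0\le\sigma_i^2-\mathbb E|x_{i,k}|_2^2\le n_x\|B\|_\infty^2\sum_{t\ge k}\Gamma(t)^2 .
$$

This bound is uniform over networks and tends to zero at a known rate. By Step 1, $F$ is computable to any accuracy. So is $F_{\rm all}$, the supremum of $\sigma_i$ over all agents of all networks.

**Step 3: The two bounds.** Write $x_{i,k}=u_k+z_k$, where $u_0=z_0=0$ and

$$
u_{k+1}=A_0u_k+Bd_{i,k},\qquad z_{k+1}=A_0z_k+\sum_{j\ge1}A_jx_{i\cdot j,\,k-s_j}.
$$

Add a *copy* of $i$, meaning a new agent $i'$ with $i'\cdot j=i\cdot j$ for all $j\ge1$. It is terminal and changes no other trajectory. Its state is $u'_k+z_k$, where $u'_k$ is centered, is independent of $z_k$, and has the covariance of $u_k$. Therefore

$$
\mathbb E|x_{i,k}|_2^2\le2\,\mathbb E|u_k|_2^2+2\,\mathbb E|z_k|_2^2=2\,\mathbb E|x_{i',k}|_2^2\le2F^2 .
$$

This proves $R\le\sqrt2F$. Adding arbitrarily many copies of a terminal agent $i$ makes the RMSE tend to $\sigma_i$, so $F\le R$.

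If $B=0$, return $\hat R=0$. Otherwise $F\ge\|B\|_F>0$, and for $c>\sqrt2$ we can compute a rational $\hat R\in[\sqrt2F,cF]$. By (2), this is a $c$-approximation.

**Step 4: One port.** Let $q=1$. If $i$ lies on a cycle, that cycle is itself a network in which every agent has variance $\sigma_i^2$, so $\sigma_i\le R$. If $i$ lies on no cycle, then $u_k$ and $z_k$ are independent, so $\sigma_i=\sigma_{i'}\le F\le R$. Hence $R=F_{\rm all}$, which is computable by Step 2. ∎

### A.2 Proofs of Lemmas 5.1 and 5.3

**Lemma 5.1.** Put $\Lambda=1+4\sum_j\|A_j\|_\infty$ and $V(x)=\max_r\Lambda^{-r}|x_r|$, where $r$ indexes the coordinates. Strict lower triangularity gives $V(A_jx)\le\Lambda^{-1}\|A_j\|_\infty V(x)$, which proves (3).

Let $M$ bound $V$ on the initial history, and let $\bar d$ bound the disturbances. Induction on (3) gives

$$
\max_iV(x_{i,k})\le2^{-k}M+2V(B)\bar d\qquad(k\ge-1).
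$$

This proves sISS directly. The Razumikhin condition with $p=2$ bounds the delayed values by $2V(x_{i,k})$. In that case (3) gives $V(x_{i,k+1})\le\frac12V(x_{i,k})+V(B)|d_{i,k}|$, which implies the required decrement. The stated gains sum to $3/4$. ∎

**Lemma 5.3.** Give the letter $j\in\{0,\dots,q\}$ duration $1+s_j$, so that $0$ has duration one and each port has duration two. Append zeros to each given word $w$ to obtain words $\bar w$ of equal duration. Let $\mathcal W$ consist of all suffixes of these words, all one-letter words and the empty word. Use a coordinate $z^w$ for each $w\in\mathcal W$ and one further coordinate $y$, with

$$
z^{\emptyset}_{i,k+1}=\kappa d_{i,k},\qquad
z^{jw}_{i,k+1}=z^w_{i\cdot j,\,k-s_j},\qquad
y_{i,k+1}=\kappa^{-1}\sum_wc_wz^{\bar w}_{i,k}.
$$

Here $\kappa>0$ is rational and $\zeta:=|\mathcal W|\kappa^2\le\zeta_0$. Ordering the coordinates by word length, with $y$ last, makes the agent triangular. It is positive if all $c_w\ge0$.

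For large $k$, we have $z^w_{i,k}=\kappa\,d_{i\cdot w,\,k-1-\operatorname{dur}(w)}$. Each $z^w$ therefore has variance $\kappa^2$. The coordinate $y_i$ equals $\sum_wc_wd_{i\cdot w,t}$ for a single time $t$, so its variance is the squared norm of row $i$ of $\sum_wc_wP_w$. ∎

### A.3 Preparation of a Smooth Game

We use three published results.

A *tailored game* samples a pair of questions $(x,y)$ from a finitely supported rational distribution. Answers are bit strings whose positions are labeled *readable* or *linear*. Once the questions and the readable bits of both answers are fixed, the accepted values of the linear bits form an affine space over $\mathbb F_2$, possibly empty. The *synchronous value* is the supremum of

$$
\mathbb E_{(x,y)}\sum_{(a,b)\text{ accepted}}\operatorname{tr}(\mathsf P^x_a\mathsf P^y_b)
$$

over projective measurements $(\mathsf P^x_a)_a$ on a common finite-dimensional space. A *pattern* of commuting involutions $(O_r)$ is a bit string $a$ such that some nonzero vector has eigenvalue $(-1)^{a_r}$ for every $O_r$.

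**Fact 1** (Bowen, Chapman and Vidick, 2025, Theorems 1.1 and 2.31). From $\mathcal M$ one can compute a tailored game with the following properties. If $\mathcal M$ does not halt, its synchronous value is at most $1/2$. If $\mathcal M$ halts, there are signed permutation involutions of a common size, one for each question and answer position, which are diagonal at readable positions. For every sampled pair $(x,y)$, all the matrices of $x$ and $y$ commute, and all their patterns are accepted.

The *entangled value* $\omega$ of a two-player game is the supremum of its winning probability over finite-dimensional shared states and local measurements. In a *projection game*, the questions and Alice's answer determine at most one winning answer for Bob.

**Fact 2** (Dinur, Steurer and Vidick, 2015, Theorem 1). There are universal constants $C,c_0>0$ such that the $k$-fold parallel repetition of a projection game of entangled value $\omega$ has entangled value at most $(1-C(1-\omega)^{c_0})^{k/2}$.

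**Fact 3** (de la Salle, 2022, in the case of a matrix trace). If positive semidefinite matrices $\mathsf C_b$ sum to $I$, there is a projective measurement $(\mathsf P_b)$ on the same space with

$$
\sum_b\|\mathsf C_b-\mathsf P_b\|_F^2\le9\Big(\operatorname{Tr}I-\sum_b\|\mathsf C_b\|_F^2\Big).
$$

We need a special kind of projection game, which we call a *restriction game*. Alice receives $e$ and Bob receives $v$, drawn from a finitely supported rational distribution. Each question $u$ has a nonempty answer set $S_u$ of bit strings with readable and linear positions. The nonempty subsets of $S_u$ obtained by fixing all readable bits are called *pieces*, and each must be an affine space. The players win if Bob's answer is the image of Alice's under a map $\pi_{ev}:S_e\to S_v$ that copies each of Bob's positions from a position of Alice with the same label. In particular, $\pi_{ev}$ maps each piece affinely into a single piece.

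A *signed strategy* assigns commuting signed permutation involutions to the positions of each question $u$. All matrices have one size, those at readable positions are diagonal, the patterns for $u$ lie in $S_u$, and positions matched by $\pi_{ev}$ receive equal matrices.

**Lemma A.1.** From $\mathcal M$ and an integer $t\ge1$, one can compute a restriction game such that:

1. if $\mathcal M$ halts, it has a signed strategy;
2. otherwise $\omega\le1/t$;
3. given $e$ and two distinct pieces of $S_e$, the conditional probability that $\pi_{ev}$ maps them into the same piece is at most $1/t$.

*Proof.* **Step 1: A restriction game.** Start from Fact 1. Give Alice the pair $e=(x,y)$, and let $S_e$ consist of the accepted pairs $(a,b)$, with $a=b$ required if $x=y$. Give Bob the question in a uniformly random slot $s\in\{1,2\}$, allow him all bit strings of the appropriate length, and compare his answer with that slot. If $\mathcal M$ halts, Fact 1 supplies a signed strategy.

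If some $S_e$ is empty, then $\mathcal M$ does not halt. In that case, first replace the tailored game by the following one. There are two questions $x,y$, each with one readable bit. The pairs $(x,y)$ and $(y,x)$ are equally likely and accept only $(0,0)$ and $(1,1)$, respectively. Its synchronous value is at most $1/2$.

**Step 2: A constant gap.** We show that $\omega\le1-10^{-8}$ if $\mathcal M$ does not halt. Consider a strategy that wins with probability $1-\epsilon$. By dilation and the Schmidt decomposition, we may assume that its outcome probabilities have the form $\operatorname{Tr}(\mathsf AK\mathsf BK)$, with projective measurements, $K=\operatorname{diag}(k_i)\ge0$ and $\operatorname{Tr}K^2=1$.

For given $(e,s)$, let $\mathsf A_b=\mathsf A^s_b$ be Alice's marginal measurement on slot $s$, and let $\mathsf B_b$ be Bob's measurement. Below, $\mathbb E$ averages over $(e,s)$. Set

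$$
X_b=\mathsf A_bK-K\mathsf B_b,\qquad D_b=\mathsf A_b-\mathsf B_b .
$$

Then $\mathbb E\sum_b\|X_b\|_F^2=2\epsilon$ and $X_b+X_b^*=D_bK+KD_b$. Comparing entries gives $\|D_bK\|_F\le2\|X_b\|_F$. Since $\mathsf B_bK-K\mathsf B_b=X_b-D_bK$, we also have $\|\mathsf B_bK-K\mathsf B_b\|_F\le3\|X_b\|_F$.

Let $Q_\lambda$ project onto the coordinates with $k_i^2>\lambda$. Integrating over $\lambda>0$ gives $\int\operatorname{Tr}Q_\lambda=1$, $\int\|D_bQ_\lambda\|_F^2=\|D_bK\|_F^2$, and

$$
\int\|(I-Q_\lambda)\mathsf B_bQ_\lambda\|_F^2=\sum_{i,j}|(\mathsf B_b)_{ij}|^2(k_j^2-k_i^2)_+\le2\|\mathsf B_bK-K\mathsf B_b\|_F\,\|\mathsf B_bK\|_F .
$$

We have $\sum_b\|\mathsf B_bK\|_F^2=1$ and $8\epsilon+2\sqrt{18\epsilon}\le17\sqrt\epsilon$. By Cauchy–Schwarz and averaging over $\lambda$, some $Q=Q_\lambda\ne0$ therefore satisfies

$$
\mathbb E\sum_b\big(\|D_bQ\|_F^2+\|(I-Q)\mathsf B_bQ\|_F^2\big)\le17\sqrt\epsilon\,\operatorname{Tr}Q .
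$$

For each of Bob's questions, apply Fact 3 to $\mathsf C_b=Q\mathsf B_bQ$ on the range of $Q$. Here $\operatorname{Tr}Q-\sum_b\|\mathsf C_b\|_F^2=\sum_b\|(I-Q)\mathsf B_bQ\|_F^2$. The resulting projections satisfy $\mathsf A_bQ-\mathsf P_b=D_bQ+(I-Q)\mathsf B_bQ+(\mathsf C_b-\mathsf P_b)$, so

$$
\mathbb E\sum_b\|\mathsf A_bQ-\mathsf P_b\|_F^2\le510\sqrt\epsilon\,\operatorname{Tr}Q. \tag{4}
$$

If $(a,b)\notin S_e$, then $\mathsf A^1_a\mathsf A^2_b=0$, and hence

$$
\mathsf P^x_a\mathsf P^y_b=\mathsf P^x_a(\mathsf P^y_b-\mathsf A^2_bQ)+(\mathsf P^x_a-Q\mathsf A^1_a)\mathsf A^2_bQ .
$$

Summing squared norms gives

$$
\sum_{(a,b)\notin S_e}\|\mathsf P^x_a\mathsf P^y_b\|_F^2\le2\sum_b\|\mathsf P^y_b-\mathsf A^2_bQ\|_F^2+2\sum_a\|\mathsf P^x_a-\mathsf A^1_aQ\|_F^2 .
$$

By (4), the synchronous strategy $\mathsf P$ loses with probability at most $2040\sqrt\epsilon$. This probability is at least $1/2$, so $\epsilon>10^{-8}$.

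**Step 3: Repetition.** By Fact 2, a computable number of parallel repetitions reduces the value to at most $1/t$ when $\mathcal M$ does not halt. The repeated game is a restriction game. A signed strategy extends to it by letting each repetition act on its own tensor factor.

**Step 4: Smoothing.** Give Alice $t$ independent questions $e_1,\dots,e_t$ of the repeated game. Choose $r\in\{1,\dots,t\}$ uniformly, and sample $v_r$ given $e_r$. Give Bob the index $r$ and Alice's list with $e_r$ replaced by $v_r$. Answer sets are products. The map $\pi$ applies $\pi_{e_rv_r}$ in block $r$ and the identity in the other blocks.

Tensor factors again give a signed strategy. Fixing $r$ and the other questions, and keeping only the answers in block $r$, shows that the value does not increase. Two distinct pieces have different readable bits in some block, and their images remain in distinct pieces unless $r$ is that block. This proves the third property. ∎

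### A.4 Proof of Theorem 5.4

**The test.** Take the game of Lemma A.1 with $t\ge36/(\eta^2\delta^4)$. For each question $u$, let $\mathcal F_u$ be the vector space of functions $S_u\to\mathbb F_2$ that are affine on each piece. The alphabet $\Sigma$ consists of all pairs $(u,\varphi)$ with $\varphi\in\mathcal F_u$.

To sample $\nu_b$, draw $(e,v)$ and write $\pi=\pi_{ev}$. Draw $\varphi\in\mathcal F_v$ and $\varphi'\in\mathcal F_e$ uniformly and independently. Draw a noise function $\xi\in\mathcal F_e$ independently on each piece: it is zero there with probability $1-\eta$, and otherwise it is a uniformly random affine function. Output

$$
(v,\varphi),\qquad(e,\varphi'),\qquad(e,\ \varphi\circ\pi+\varphi'+\xi+b\mathbf 1).
$$

**Case 1: $\mathcal M$ halts.** Let $E^u_a$ be the joint eigenprojections of the signed strategy, and set

$$
O_{(u,\varphi)}=\sum_{a\in S_u}(-1)^{\varphi(a)}E^u_a .
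$$

This is an involution. Since the readable matrices are diagonal, the sum of the $E^u_a$ over one piece projects onto a coordinate subspace, and this subspace is invariant under all matrices of $u$. On that piece, $\varphi$ is a constant plus a sum of answer bits. On the corresponding subspace, $O_{(u,\varphi)}$ is therefore a product of matrices of $u$, up to sign. Hence $O_{(u,\varphi)}$ is a signed permutation matrix.

Matched positions have equal matrices, so $O_{(v,\varphi)}=O_{(e,\varphi\circ\pi)}$. The product of the three sampled matrices is thus $(-1)^bO_{(e,\xi)}$. For every $a$, we have $\mathbb E(-1)^{\xi(a)}=1-\eta$, which proves the first claim.

**Case 2: $\mathcal M$ does not halt.** For a linear functional $\alpha$ on $\mathcal F_u$, define

$$
\hat T_u(\alpha)=\mathbb E_\varphi(-1)^{\alpha(\varphi)}T_{(u,\varphi)} .
$$

Parseval's identity gives

$$
\sum_\alpha\hat T_u(\alpha)\hat T_u(\alpha)^{\top}\preceq I,\qquad\sum_\alpha\hat T_u(\alpha)^{\top}\hat T_u(\alpha)\preceq I. \tag{5}
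$$

The space $\mathcal F_u$ is a direct sum over pieces, so $\alpha$ has one component for each piece. Its *support* is the set of pieces with nonzero component, and $|\alpha|$ denotes their number. Then $\mathbb E(-1)^{\alpha(\xi)}=(1-\eta)^{|\alpha|}$. Put $(\pi_*\alpha)(\varphi)=\alpha(\varphi\circ\pi)$. Expanding the three factors and averaging over $\varphi,\varphi',\xi$ gives

$$
\Delta:=U_0(T)-U_1(T)=2\,\mathbb E_{e,v}\sum_{\alpha(\mathbf 1)=1}(1-\eta)^{|\alpha|}\,\hat T_v(\pi_*\alpha)\,\hat T_e(\alpha)^2 .
$$

Let $p_{ev}(\alpha,\beta)=\|\hat T_v(\beta)\hat T_e(\alpha)\|_2^2$. The inequality $\|XY\|_1\le\|X\|_2\|Y\|_2$, Cauchy–Schwarz and (5) yield

$$
\|\Delta\|_1^2\le4\,\mathbb E_{e,v}\sum_{\alpha(\mathbf 1)=1}(1-\eta)^{2|\alpha|}\,p_{ev}(\alpha,\pi_*\alpha). \tag{6}
$$

Call $(e,v,\alpha)$ *separated* if $\pi$ maps the pieces in the support of $\alpha$ into distinct pieces. We bound the two kinds of terms in the expectation in (6), using

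$$
r(1-\eta)^r\le\sum_{j<r}(1-\eta)^j\le1/\eta .
$$

*Terms that are not separated.* For fixed $e$ and $\alpha$, these occur with probability at most $|\alpha|^2/t$. Also $p_{ev}(\alpha,\pi_*\alpha)\le\|\hat T_e(\alpha)\|_2^2$, and this bound does not depend on $v$. By (5), their total contribution is at most $1/(\eta^2t)$.

*Separated terms.* We construct a strategy for the game. The players share a maximally entangled state. Alice measures with the operators $\hat T_e(\alpha)\hat T_e(\alpha)^\top$, and Bob with $\hat T_v(\beta)^\top\hat T_v(\beta)$. By (5), one extra outcome completes each family to a measurement. The outcomes $(\alpha,\beta)$ have probability $p_{ev}(\alpha,\beta)$.

A linear functional on the affine functions of a piece that takes the value 1 on the constant function 1 is evaluation at a unique point of that piece. Let $\mathcal L(\alpha)$ be the set of points obtained in this way from the components of $\alpha$. Each player answers with a uniform element of the set belonging to their outcome. They answer arbitrarily if that set is empty or the extra outcome occurs.

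If $\alpha(\mathbf 1)=1$, then $1\le|\mathcal L(\alpha)|\le|\alpha|$. If $(e,v,\alpha)$ is also separated, each component of $\pi_*\alpha$ comes from at most one nonzero component of $\alpha$. Hence $\pi$ maps $\mathcal L(\alpha)$ bijectively onto $\mathcal L(\pi_*\alpha)$. On the outcomes $(\alpha,\pi_*\alpha)$, the players then win with probability at least $1/|\alpha|\ge\eta(1-\eta)^{2|\alpha|}$. The separated terms therefore contribute at most $\omega/\eta\le1/(\eta t)$.

Substituting both bounds into (6) gives $\|\Delta\|_1\le3/(\eta\sqrt t)$. Since $\|\Delta\|_{\rm op}\le2$,

$$
\|\Delta\|_2^2\le2\|\Delta\|_1\le6/(\eta\sqrt t)\le\delta^2 .\qquad∎
$$

### A.5 Proof of Theorem 5.5

Set $L=\lceil9/\eta\rceil$ and $\delta=\eta/(4L^5)$, and apply Theorem 5.4. Number the alphabet as $\Sigma=\{0,\dots,m-1\}$. Choose a multiple $n$ of four with $n\ge(2m+q+4)/\eta$. On $\mathbb Z_n$, define

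$$
\iota_1(y)=1-y,\qquad\iota_2(y)=-y,\qquad\iota_3(y)=-3-y,
$$

except that $\iota_2$ exchanges $0$ and $n/2$. These are three involutions without fixed points. We first encode the alphabet using two ports.

**Lemma A.2.** Let $q\ge2$, and let $n\ge2m+q+4$ be a multiple of four. From $m$ and $n$ one can compute words $w_{\ell,a}$ in ports 1 and 2, for $\ell\in\{1,2,3\}$ and $a\in\Sigma$, with the following property. For any $h\times h$ signed permutation involutions $(O_a)$, there is a permutation network on $\{1,\dots,h\}\times\mathbb Z_n$ in which, for all $\ell,a,a',a''$ and $b\in\{0,1\}$, the word $w_{\ell,a}w_{\ell,a'}w_{\ell,a''}$ agrees with $(u,y)\mapsto(u,\iota_\ell^b(y))$ on a fraction at least

$$
(-1)^b\operatorname{tr}(O_aO_{a'}O_{a''})
$$

of the agents.

*Proof.* Products of permutations are read from left to right. Call $y$ the *layer* of $(u,y)$, and call layers $2r$ and $2r+1$ *block* $r$. Identify each block with the signed basis row vectors by $(u,2r)\leftrightarrow e_u$ and $(u,2r+1)\leftrightarrow-e_u$. Under this identification, $-I$ acts as the involution $\iota_0$ that exchanges the two layers of each block.

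Define three permutations of the agents:

- $g$ adds one to the layer;
- $D$ acts as $O_a$ on block $a$ for each $a<m$, and fixes all other agents;
- $\theta$ is the cycle $(2m,\,2m+1,\,2m+2)$ on layers.

Let port 1 be $g$, let port 2 be $D\theta g^4$, and let port $j\ge3$ be $g^{j+3}$. Their layer displacements are $1$, an element of $\{2,3,4,5\}$, and $j+3$, respectively. These are nonzero and distinct modulo $n$, so we have a permutation network.

The word $2\,1^{n-4}$ acts as $D\theta$. Since $D$ and $\theta$ have disjoint supports, $(D\theta)^3=D$ and $(D\theta)^4=\theta$. The conjugates of $\theta$ by powers of $g$ generate the alternating group on the layers, and $g$ is an odd permutation of the layers. Thus every permutation of the layers is represented by a word. Such a word can be found by a finite search that does not involve the $O_a$.

Let $t_a$ exchange blocks $a$ and $m$, preserving the order of their layers. Then $Dt_aDt_a$ acts as $O_a$ on these two blocks. It fixes all other agents, because $D^2$ is the identity. Partition the $n/2$ blocks into pairs, conjugate this word onto each pair by a permutation of blocks, and multiply the results. We obtain a word $\tilde w_a$ that acts as $O_a$ on every block.

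For a signed permutation matrix $O$, the fraction of signed basis vectors on which $O$ agrees with $(-1)^bI$ is at least $(-1)^b\operatorname{tr}O$. This proves the assertion for the words $\tilde w_a$ and the involution $\iota_0$. All fixed-point-free involutions of $\mathbb Z_n$ are conjugate. Choose $\rho_\ell$ with $\rho_\ell^{-1}\iota_0\rho_\ell=\iota_\ell$, and let $w_{\ell,a}$ represent $\rho_\ell^{-1}\tilde w_a\rho_\ell$. ∎

**The random word.** Choose $o\in\{0,1,2\}$ uniformly, and set

$$
(b_1,b_2,b_3)=
\begin{cases}
(0,0,0),&o=0,\\
(1,1,0),&o=1,\\
(1,0,1),&o=2.
\end{cases}
$$

Given $o$, draw independent triples $(a_\ell,a'_\ell,a''_\ell)\sim\nu_{b_\ell}$. The word is

$$
w=\Big(\prod_{\ell=1}^3w_{\ell,a_\ell}w_{\ell,a'_\ell}w_{\ell,a''_\ell}\Big)\,o ,
$$

where the last letter is omitted if $o=0$. It consists of nine *segments* followed by the move $o$.

**Case 1: $\mathcal M$ halts.** Use the network of Lemma A.2 with the matrices of Theorem 5.4, and start at a uniformly random agent. Condition on $o$. All words act as permutations, so the position before each triple is uniform and independent of that triple. With probability at least $1-3\eta$, the three triples therefore move the agent by $\iota_1^{b_1}$, $\iota_2^{b_2}$ and $\iota_3^{b_3}$, in that order.

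For $o=0$, the agent then returns. For $o=1$, these involutions send $y$ to $y-1$ outside two layers, and port 1 brings it back. For $o=2$, they send $y$ to $y-4$, and port 2 equals $g^4$ outside $2m+3$ layers. The exceptional layers have probability at most $\eta$. Hence $\operatorname{tr}\Pi\ge1-4\eta$.

**Case 2: $\mathcal M$ does not halt.** Fix any network with $N$ agents.

*Removing agents with many preimages.* Call an agent *heavy* for a segment if it has more than $L$ preimages under that segment. Each segment has at most $N/L$ heavy agents. Let $T^\ell_a$ be $P_{w_{\ell,a}}$ with its heavy columns set to zero. The matrix $(T^\ell_a)^\top T^\ell_a$ is diagonal with entries at most $L$, so $\|T^\ell_a\|_{\rm op}\le\sqrt L$. By Theorem 5.4,

$$
\|U_0(T^\ell)-U_1(T^\ell)\|_2\le L^{3/2}\delta,\qquad\|U_b(T^\ell)\|_{\rm op}\le L^{3/2}.
$$

Let $Z_o$ be the transition matrix of the nine segments given $o$, so that $\Pi=\frac13\sum_oZ_oP_o$ with $P_0=I$. Let

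$$
W_o=U_{b_1}(T^1)\,U_{b_2}(T^2)\,U_{b_3}(T^3).
$$

This matrix counts only the walks in which no segment lands on an agent that is heavy for it. Thus $0\le W_o\le Z_o$ entrywise. Changing the two relevant factors one at a time gives $\|W_o-W_0\|_2\le2L^{9/2}\delta$.

Let $W$ be the entrywise minimum of $W_0,W_1,W_2$. Each entry of $W_o-W$ is at most the sum of the absolute values of the corresponding entries of $W_1-W_0$ and $W_2-W_0$. Therefore

$$
\|W_o-W\|_2\le4L^{9/2}\delta\le\eta. \tag{7}
$$

*The remainder rarely returns.* Write $\Pi=S+E$, where

$$
S=\tfrac13W(P_0+P_1+P_2),\qquad E=\tfrac13\sum_o(Z_o-W)P_o .
$$

Both matrices are entrywise nonnegative.

Fix $o$ and the nine segments. If a walk returns to its start, then its position after any given segment determines the start, since we can apply the rest of the word. For each segment, at most $N/L$ returning walks can therefore land on a heavy agent. Averaging over the segments gives

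$$
\operatorname{tr}\big((Z_o-W_o)P_o\big)\le9/L\le\eta .
$$

Since $\|P_o\|_2=1$, Cauchy–Schwarz and (7) give $\operatorname{tr}((W_o-W)P_o)\le\eta$. Hence

$$
\operatorname{tr}E\le2\eta. \tag{8}
$$

*The common part is spread out.* Fix a row $i$, and let $\lambda\in[0,1]$ be the sum of row $i$ of $W$. An agent and its first two neighbors are distinct, so every entry of $P_0+P_1+P_2$ is at most one. Row $i$ of $S$ thus has sum $\lambda$ and entries at most $\lambda/3$. Row $i$ of $E$ has sum $1-\lambda$. Since row $i$ of $\Pi$ is a probability vector,

$$
\sum_j\Pi_{ij}^2\le\max_j\Pi_{ij}\le\frac\lambda3+(1-\lambda)=1-\frac{2\lambda}3,
\qquad\Pi_{ii}\le\frac\lambda3+E_{ii}.
$$

The terms in $\lambda$ now cancel:

$$
\sum_j(I+\Pi)_{ij}^2=1+2\Pi_{ii}+\sum_j\Pi_{ij}^2\le2+2E_{ii}.
$$

Averaging over $i$ and using (8) gives $\|I+\Pi\|_2^2\le2+4\eta$. ∎

### A.6 Proofs of Theorem 5.2, Corollary 5.6 and Theorem 5.7

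**Theorem 5.2.** Apply Theorem 5.5 with $\eta=\varepsilon/5$, and realize $I+\Pi$ by Lemma 5.3 with $\zeta_0=\eta$. All coefficients are nonnegative, so the agent is positive and triangular.

If $\mathcal M$ halts, some network has

$$
\mathrm{RMSE}\ge\|I+\Pi\|_2\ge\operatorname{tr}(I+\Pi)\ge2-4\eta\ge2-\varepsilon .
$$

Otherwise, every network has $\mathrm{RMSE}^2\le2+5\eta\le(\sqrt2+\varepsilon)^2$.

Given $c<\sqrt2$, choose $\varepsilon$ with $c(\sqrt2+\varepsilon)<2-\varepsilon$. The agent satisfies Assumption 3.2 by Lemma 5.1. A $c$-approximation would return $\hat R\ge2-\varepsilon$ exactly when $\mathcal M$ halts, and so would decide the halting problem. ∎

**Corollary 5.6.** Suppose the first statement fails for some $\varepsilon$. Then $\mathcal M$ does not halt if and only if $\mathcal C$ contains a bound below $2-\varepsilon$ for the agent of Theorem 5.2. The non-halting machines would be recursively enumerable, which is false.

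For the second statement, $\mathrm{RMSE}(G)^2$ is a computable rational for a triangular agent on a given network. If $N(\mathcal A)$ existed, we could compute to any accuracy the largest RMSE among networks of at most that size. This number lies in $[R/c,R]$. It would give a $c'$-approximation on positive triangular agents for any $c'\in(c,\sqrt2)$, contradicting Theorem 5.2. ∎

**Theorem 5.7.** Apply Theorem 5.4 with $\eta=1/4$ and $\delta=\varepsilon/4$, and take the words $w_{1,a}$ of Lemma A.2 for any admissible $n$. Put $T_a=P_{w_{1,a}}$ and $\Delta=U_0(T)-U_1(T)$. Realize $2\Delta$ by Lemma 5.3 with $\zeta_0=\varepsilon^2/2$.

If $\mathcal M$ halts, the network of Lemma A.2 has $\operatorname{tr}U_0(T)\ge3/4$. It also has $\operatorname{tr}U_1(T)\le1/4$, because $\iota_1$ has no fixed points. Its RMSE is therefore at least $2\operatorname{tr}\Delta\ge1$.

If $\mathcal M$ does not halt, then in every permutation network each $T_a$ has operator norm one. Theorem 5.4 gives $\mathrm{RMSE}^2\le4\delta^2+\zeta_0\le\varepsilon^2$. An approximation within a factor $c$ would decide halting on taking $\varepsilon<1/c$. ∎

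## B. Future Work

Three questions remain open. First, our results do not decide whether the factor $c=\sqrt2$ itself is achievable. Second, the hard agents have unbounded state dimension, and we do not know whether the threshold persists in a fixed dimension. Third, the algorithm of Theorem 4.1 enumerates neighborhoods and is not efficient, so the best factor achievable in polynomial time may be much larger.
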